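\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\te}{\widetilde{e}}
\newcommand{\Eu}{\mathcal{E}}
\newcommand{\Pol}{\mathcal{P}_d^+}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A Local Law of Large Numbers for Roots of Finite Free\\
Multiplicative Convolution, Uniform in the Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We sharpen the law of large numbers of Fujie and Ueda for the finite free multiplicative convolution of $n$ polynomials of degree $d$ with non-negative roots. Suppose that an explicit effective number $N$ of factors near the index $k$ exceeds an absolute constant. We then express the $k$-th root through four consecutive coefficients and Euler's function, with relative error $O(N^{-2})$, and we determine the logarithmic gap to the next root with relative error $O(N^{-1})$. The constants depend neither on the degree nor on the factors. For powers of a polynomial whose roots lie in a fixed compact subset of $(0,\infty)$ and have variance bounded below, $N$ is of order $n$ when $k/d$ stays away from $0$ and $1$. For such powers, the largest logarithmic error in the law of large numbers equals $(\log\min\{n,d\}+O(1))/n$.
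\end{abstract}

\section{Introduction}

\subsection{Free probability theory}

The free multiplicative convolution $\boxtimes$ describes products of freely independent positive random variables. Its \emph{law of large numbers} (LLN) is due to Tucci \cite{Tucci} in the bounded case and to Haagerup and M\"oller \cite{HM} in general. For a probability measure $\mu$ on $[0,\infty)$, it states that the image of $\mu^{\boxtimes n}$ under $x\mapsto x^{1/n}$ converges weakly to a measure $\Phi(\mu)$. Unlike its classical counterpart, this limit is a point mass only when $\mu$ is. Its quantiles are the reciprocals of the values of the S-transform of $\mu$; see Section~\ref{sec:free}.

\subsection{Finite free probability and main results}

Let $\Pol$ be the set of monic polynomials $p$ of degree $d$ with roots $\lambda_1(p)\ge\dots\ge\lambda_d(p)\ge0$. Write
\[
p(x)=\sum_{k=0}^d(-1)^ke_k(p)x^{d-k},\qquad \te_k(p):=e_k(p)\Big/\binom dk .
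\]
The \emph{finite free multiplicative convolution} is the operation on $\Pol$ given by $\te_k(p\boxtimes_dq)=\te_k(p)\te_k(q)$. It goes back to Szeg\H{o}, and Marcus, Spielman and Srivastava \cite{MSS} connected it with free probability. If $p$ has $m$ positive roots, we put
\[
R_k(p):=\frac{\te_k(p)}{\te_{k-1}(p)},\qquad
r_k(p):=\frac{e_k(p)}{e_{k-1}(p)}=\frac{d-k+1}{k}R_k(p),\qquad 1\le k\le m .
\]

Let $\lambda_k^{(n)}:=\lambda_k(p^{\boxtimes_dn})$. The LLN of Fujie and Ueda \cite{FU} states that
\begin{equation}\label{eq:FU}
\lim_{n\to\infty}\big(\lambda_k^{(n)}\big)^{1/n}=R_k(p),\qquad 1\le k\le m,
\end{equation}
for fixed $p$. Their proof bounds the logarithmic error by $O(d/n)$. Arizmendi, Fujie, Perales and Ueda \cite{AFPU} showed that the empirical distribution of the limits $R_k$ tends to $\Phi(\mu)$ when that of the roots tends to $\mu$ as $d\to\infty$, which had been conjectured in \cite{FU}. More recently, Hall and Perales \cite[Theorem 1.3 and Remark 2.2]{HP} proved that every $p\in\Pol$ satisfies
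\begin{equation}\label{eq:HP}
\frac1k\le\frac{\lambda_k(p)}{R_k(p)}\le d-k+1,\qquad 1\le k\le m,
\end{equation}
with optimal constants. This reduces the error in \eqref{eq:FU} to $(\log d)/n$. It locates $\lambda_k^{(n)}$ itself only within a factor $k(d-k+1)$.

We give an asymptotic formula for the root itself, with an error that does not depend on $d$, and we allow different factors. Define
\[
\tau_k(p):=\log\frac{e_k(p)^2}{e_{k-1}(p)e_{k+1}(p)}>0\quad(1\le k<m),\qquad \tau_0(p)=\tau_m(p):=\infty .
\]
For a convolution $P=p_1\boxtimes_d\dots\boxtimes_dp_n$ with $m$ positive roots, the \emph{effective number of factors} at the index $k$ is
\[
N_k:=\frac{\tau_k(P)}{\max_{\nu}\tau_k(p_\nu)}\in[1,n]\quad(1\le k<m),\qquad N_0=N_m:=\infty .
\]
Requiring $N_k$ to be large is a condition of Lindeberg type: no single factor should dominate. Finally, we write Euler's function as
\[
\Eu(\tau):=\prod_{j\ge1}\big(1-\ee^{-j\tau}\big),\qquad \Eu(\infty):=1 .
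\]

\begin{Theorem}[local LLN for $\boxtimes_d$]\label{thm:main}
There is an absolute constant $N_*$ with the following property. Let $d,n\ge1$ and $p_1,\dots,p_n\in\Pol$, and let $P=p_1\boxtimes_d\dots\boxtimes_dp_n$ have $m$ positive roots. Let $N\ge N_*$.
\begin{enumerate}
\item[\rm(1)] If $1\le k\le m$ and $N_{k-1},N_k\ge N$, then
\begin{equation}\label{eq:main}
\lambda_k(P)=\frac{d-k+1}{k}\cdot\prod_{\nu=1}^nR_k(p_\nu)\cdot
\frac{\Eu(\tau_k(P))}{\Eu(\tau_{k-1}(P))}\cdot\big(1+O(N^{-2})\big),
\end{equation}
and the quotient of Euler functions is $1+O(N^{-1})$.
\item[\rm(2)] If $1\le k<m$ and $N_{k-1},N_k,N_{k+1}\ge N$, then
\begin{equation}\label{eq:gap}
\log\frac{\lambda_k(P)}{\lambda_{k+1}(P)}=\tau_k(P)\big(1+O(N^{-1})\big).
\end{equation}
\end{enumerate}
All implied constants are absolute.
\end{Theorem}

For powers of a polynomial with positive roots, the hypothesis is easy to check. In this case we also find the exact rate in \eqref{eq:FU}, taken over all roots at once.

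\begin{Theorem}\label{thm:powers}
Let the roots of $p\in\Pol$ lie in $[a,b]\subset(0,\infty)$ and have empirical variance $\sigma^2>0$. Put $\eta:=a^2\sigma^2/b^4$, and let $n\ge1$.
\begin{enumerate}
\item[\rm(1)] We have
\[
\frac{\log\big(\frac12\min\{d,\eta n\}\big)}{n}\le
\max_{1\le k\le d}\Big|\frac1n\log\lambda_k^{(n)}-\log R_k(p)\Big|
\le\frac{\log\min\{d,\ee nb/a\}}{n}.
\]
\item[\rm(2)] Let $1\le k\le d$ and suppose that $N:=\eta n\min\{k,d-k+1\}/(12d)\ge N_*$. Then $P=p^{\boxtimes_dn}$ satisfies \eqref{eq:main}, and also \eqref{eq:gap} if $k<d$. In particular,
\begin{equation}\label{eq:first}
\lambda_k^{(n)}=\frac{d-k+1}{k}\,R_k(p)^n\big(1+O(N^{-1})\big).
\end{equation}
\end{enumerate}
\end{Theorem}

Suppose that $\eta$ is bounded below and $k/d$ stays away from $0$ and $1$. Then the errors in \eqref{eq:first} and \eqref{eq:main} are $O(n^{-1})$ and $O(n^{-2})$, however large $d$ is. The first of these orders is optimal (Example~\ref{ex:Laguerre}). The second is smaller than the logarithmic gap between consecutive roots as soon as $n\gg d^{1/3}$.

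When $\tau_{k-1}(P)$ and $\tau_k(P)$ are large, two terms of $P$ dominate near the $k$-th root, and $\lambda_k(P)\approx r_k(P)$ follows from a classical argument of Pellet (Lemma~\ref{lem:Pellet}). For fixed $a$, $b$ and $\sigma$, this covers only $n\gg d$. The closest precedent for \eqref{eq:main} that we know concerns the deformed exponential function $\sum_j\ee^{-\tau j(j-1)/2}x^j/j!$ with fixed $\tau>0$. Zhang \cite{Zhang} found that the second term in the asymptotics of its zeros is given by $\Eu'(\tau)/\Eu(\tau)$, and Wang and Zhang \cite{WZ} continued the expansion. Our use of Jacobi's identity follows their approach. The main difficulty here is the range $n\ll d$, where $\tau_k(P)$ is small and the terms of $P$ cancel to exponentially high order. We treat it by interpolating the coefficients of each factor exactly by a holomorphic function. The interpolation rests on the well-known representation of these coefficients by sums of Bernoulli variables \cite{Harper}.

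Section~\ref{sec:prelim} collects the background and two standard estimates. Section~\ref{sec:main} proves both theorems and discusses their sharpness. In Section~\ref{sec:relation} we let $n$ and $d$ tend to infinity at arbitrary relative speed, and show that $\Phi(\mu)$ governs the individual gaps in the bulk.

\section{Preliminaries}\label{sec:prelim}

Unless we say otherwise, the constants $c,c_1,\dots,C$, the constants implied by $O(\cdot)$, and the thresholds implied by ``sufficiently large'' are absolute.

\subsection{Free multiplicative convolution}\label{sec:free}

Let $\mu$ be a probability measure on $[0,\infty)$ that is not a point mass, and let $0<t<1-\mu(\{0\})$. The S-transform of $\mu$ is given by
\begin{equation}\label{eq:S}
S_\mu(-t)=\frac{1-t}{t}\,x,\qquad\text{where $x>0$ solves}\quad\int\frac{\lambda x}{1+\lambda x}\,\mu(\dd\lambda)=t .
\end{equation}
By \cite{HM}, the measure $\Phi(\mu)$ gives mass $\mu(\{0\})$ to $\{0\}$ and mass $1-t$ to $[0,1/S_\mu(-t)]$. The following result is used only in Section~\ref{sec:relation}.

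\begin{Proposition}[{\cite[Theorem 1.1]{AFPU}}]\label{prop:AFPU}
Suppose that the empirical root distributions of $p_d\in\Pol$ converge weakly to $\mu$ and that $k/d\to t\in(0,1-\mu(\{0\}))$. Then $R_k(p_d)\to1/S_\mu(-t)$.
\end{Proposition}

\subsection{Finite free multiplicative convolution}

We omit the polynomial from the notation when no confusion can arise, and set $e_j=0$ for $j\notin[0,d]$. For $1\le k<m$ we have $\tau_k(p)=\beta_k+\delta_k(p)$, where
\[
\beta_k:=\log\Big(1+\frac1k\Big)+\log\Big(1+\frac1{d-k}\Big),\qquad
\delta_k(p):=\log\frac{R_k(p)}{R_{k+1}(p)} .
\]
Newton's inequalities say that $\delta_k(p)\ge0$, so the sequence $(e_j)$ is log-concave. The number of positive roots of $P=p_1\boxtimes_d\dots\boxtimes_dp_n$ is the least of the corresponding numbers for the factors, and
\begin{equation}\label{eq:additive}
r_k(P)=\frac{d-k+1}{k}\prod_\nu R_k(p_\nu),\qquad \tau_k(P)=\beta_k+\sum_\nu\delta_k(p_\nu).
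\end{equation}
A dilation of the roots multiplies all $\lambda_k$ and $r_k$ by the same number and leaves $\tau_k$ unchanged. If all roots of $p$ are positive, let $p^*$ be the monic polynomial with the reciprocal roots. Then $\te_k(p^*)=\te_{d-k}(p)/\te_d(p)$, so $p\mapsto p^*$ respects $\boxtimes_d$.

\begin{Proposition}[{\cite[Theorem 1.9 of the first arXiv version]{MSS}}]\label{prop:MSS}
For $p\in\Pol$ with positive roots and $w>0$, put $\widetilde S_p(w):=\frac{w}{1+w}z$, where $z>\lambda_1(p)$ solves $\frac1d\sum_i\frac{\lambda_i(p)}{z-\lambda_i(p)}=w$. Then $\widetilde S_{p\boxtimes_dq}(w)\le\widetilde S_p(w)\widetilde S_q(w)$ for any two such polynomials.
\end{Proposition}

To study the $k$-th root of a polynomial in $\Pol$, we use
\begin{equation}\label{eq:Z}
Z(w):=\sum_je_j\ee^{(j-k+1/2)w}=\ee^{-(k-1/2)w}\prod_{i=1}^d(1+\lambda_i\ee^w)
\end{equation}
and, for real $s$,
\begin{equation}\label{eq:B}
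B(s):=-\ii Z(s+\ii\pi)=\sum_{l\ge0}(-1)^l\big(e_{k+l}\,\ee^{(l+1/2)s}-e_{k-1-l}\,\ee^{-(l+1/2)s}\big).
\end{equation}
The function $B$ is real, and $B(s)=0$ exactly when $\ee^{-s}$ is a root.

\begin{Lemma}\label{lem:Pellet}
Let $1\le k\le m$ and $T:=\min\{\tau_{k-1},\tau_k\}>\log9$. Then $\lambda_k$ is the only positive root $\lambda$ with $-\tau_k/2<\log(\lambda/r_k)<\tau_{k-1}/2$. If $T$ is sufficiently large, then $\lambda_k=r_k(1+O(\ee^{-T}))$.
\end{Lemma}

\begin{proof}
Suppose that $1\le j<m$ and $\tau_j>\log9$. On the circle $|x|=\sqrt{r_jr_{j+1}}$, log-concavity shows that the terms of the polynomial with index $j\pm l$, $l\ge1$, have modulus less than $3^{-l}e_j|x|^{d-j}$. Rouch\'e's theorem gives $\lambda_j>\sqrt{r_jr_{j+1}}>\lambda_{j+1}$, and the first claim follows.

Now dilate so that $r_k=1$. Then $e_{k+l}$ and $e_{k-1-l}$ are at most $\ee^{-lT}e_k$ for $l\ge1$. Hence $B(s)/e_k=2\sinh(s/2)+O(\ee^{-T})$ for $|s|\le1$, and $B$ has a zero of size $O(\ee^{-T})$.
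\end{proof}

\subsection{Euler's function and a saddle point estimate}

Put $\Delta_l:=l(l+1)/2$ and $b_l:=(2l+1)\pi$. Jacobi's identity and its modular transform read
\begin{equation}\label{eq:Jacobi}
\Eu(\tau)^3=\sum_{l\ge0}(-1)^l(2l+1)\ee^{-\tau\Delta_l}
=\ee^{\tau/8}\Big(\frac{2\pi}{\tau}\Big)^{3/2}\sum_{l\ge0}(-1)^l(2l+1)\ee^{-b_l^2/(2\tau)} .
\end{equation}
Let $G(\tau):=\Eu'(\tau)/\Eu(\tau)=\sum_{j\ge1}j/(\ee^{j\tau}-1)$. Differentiating the last expression in \eqref{eq:Jacobi} gives
\begin{equation}\label{eq:G}
G(\tau)=\frac1{24}-\frac1{2\tau}+\frac{\sum_{l\ge0}\rho_lb_l^3}{6\tau^2\sum_{l\ge0}\rho_lb_l},
\qquad\rho_l:=(-1)^l\ee^{-(b_l^2-\pi^2)/(2\tau)} .
\end{equation}
Thus $\tau^2G(\tau)\to\pi^2/6$ and $G'(\tau)=O(\tau^{-3})$ as $\tau\to0$. Both $G$ and $G'$ decay exponentially at infinity. Hence $\tau^2G$, $\tau^3G$ and $\tau^4G'$ are bounded on $(0,\infty)$.

We shall repeatedly use the following consequence of Taylor's formula:
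\begin{equation}\label{eq:exp}
\big|\ee^{X+Y}-\ee^X(1+Y)\big|\le|Y|^2\max\big\{|\ee^X|,|\ee^{X+Y}|\big\},\qquad X,Y\in\mathbb C .
\end{equation}

\begin{Lemma}\label{lem:saddle}
Let $\tau,L>0$ with $\tau L^2$ sufficiently large. Let $F$ be holomorphic on $|z|<2L$, with $F(0)=F'(0)=0$ and $|F''+\tau|\le\tau/10$. Put $A:=-F''(0)$. Then $F'''(0)=O(\tau/L)$, and for $|w|\le\tau L/10$ we have
\[
\int_{-L}^L\ee^{F(z)+wz}\,\dd z=\sqrt{2\pi/A}\;\ee^{\Psi(w)},
\]
where
\[
\Psi(w)=\frac{w^2}{2A}+\frac{F'''(0)}6\Big(\frac{w^3}{A^3}+\frac{3w}{A^2}\Big)
+O\Big(\frac{1+|w|^4/\tau^2}{\tau L^2}\Big).
\]
The function $\Psi$ is holomorphic in $w$ and in any parameter on which $F$ depends holomorphically. It is real on the real axis if $F$ is.
\end{Lemma}

\begin{proof}
By scaling we may take $\tau=1$. Cauchy's estimates give $F'''=O(L^{-1})$ and $F''''=O(L^{-2})$ on $|z|\le3L/2$. The map $z\mapsto w+z+F'(z)$ is a contraction of the disc $|z|\le L/9$. Its fixed point $z_0$ is a critical point of $H(z):=F(z)+wz$, and $z_0=w/A+O(|w|^2/L)$. Since $|H''+1|\le1/10$,
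\begin{equation}\label{eq:quad}
\Re\big(H(z_0+x+\ii y)-H(z_0)\big)\le-0.45x^2+0.55y^2 .
\end{equation}

Move the path of integration to the horizontal line through $z_0$. By \eqref{eq:quad}, the two vertical segments contribute $O(L\ee^{-L^2/3})|\ee^{H(z_0)}|$. Put $A_0:=-F''(z_0)$. On the horizontal segment, \eqref{eq:exp} and \eqref{eq:quad} give
\[
\ee^{H(z_0+x)-H(z_0)}=\ee^{-A_0x^2/2}\Big(1+\frac{F'''(z_0)}6x^3\Big)
+O\big(L^{-2}(x^4+x^6)\ee^{-0.45x^2}\big).
\]
The integral is therefore $\sqrt{2\pi/A_0}\,\ee^{H(z_0)}(1+\epsilon)$ with $\epsilon=O(L^{-2})$. Define
\[
\Psi:=H(z_0)-\tfrac12\log(A_0/A)+\log(1+\epsilon)
\]
with principal logarithms. This function has the stated holomorphy and reality properties. Its expansion follows from
\begin{align*}
H(z_0)&=H(w/A)+O\Big(\frac{|w|^4}{L^2}\Big)=\frac{w^2}{2A}+\frac{F'''(0)w^3}{6A^3}+O\Big(\frac{|w|^4}{L^2}\Big),\\
\log(A_0/A)&=-\frac{F'''(0)w}{A^2}+O\Big(\frac{|w|^2}{L^2}\Big).\qedhere
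\end{align*}
\end{proof}

\section{Main results}\label{sec:main}

We begin with the coefficients of a single factor. Let $p\in\Pol$ have $m$ positive roots, and let $1\le k<m$. There is a unique $x>0$ for which the numbers
\[
\xi_i:=\frac{\lambda_ix}{1+\lambda_ix},\qquad1\le i\le d,
\]
have sum $k$. Let $W$ be a sum of independent Bernoulli variables with means $\xi_i$. Then
\begin{equation}\label{eq:Bernoulli}
\mathbb P(W=j)=\frac{e_jx^j}{\prod_i(1+\lambda_ix)},\qquad\mathbb EW=k,\qquad
v=v_k(p):=\operatorname{Var}W=\sum_i\xi_i(1-\xi_i).
\end{equation}
In the next two lemmas, a subscript $0$ marks the same objects for the polynomial with all roots equal to $1$. For that polynomial every $\xi_i$ equals $t:=k/d$. Thus
\[
v_0=dt(1-t),\qquad V:=v_0-v=\sum_i(\xi_i-t)^2\ge0 .
\]

\begin{Lemma}\label{lem:variance}
We have $\tau_k(p)\ge c(1+v)^{-2}$.
\end{Lemma}

\begin{proof}
Let $U,U'$ be independent random subsets of $\{1,\dots,d\}$, each containing the points $i$ independently with probabilities $\xi_i$. Put $H:=|U\triangle U'|/2$, so that $\mathbb EH=v$. Given $U\cap U'$ and $U\cup U'$, the set $U\setminus U'$ is uniform among the subsets of $U\triangle U'$. On the event $|U|+|U'|=2k$, the conditional probabilities of $|U|=k+1$ and $|U|=k$ therefore have ratio $\binom{2H}{H+1}/\binom{2H}{H}=H/(H+1)$. By \eqref{eq:Bernoulli} and Jensen's inequality,
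\[
\tau_k\ge1-\ee^{-\tau_k}=\mathbb E\Big[\frac1{1+H}\;\Big|\;|U|=|U'|=k\Big]
\ge\Big(1+\frac{v}{\mathbb P(W=k)^2}\Big)^{-1}.
\]
By Darroch's theorem \cite{Darroch}, the mean of a sum of independent Bernoulli variables is a mode whenever it is an integer. Chebyshev's inequality then gives $\mathbb P(W=k)\ge\frac34(1+4\sqrt v)^{-1}$.
\end{proof}

In the next lemma, the error for $g-g_0$ is proportional to its main term, even when that term is very small. This allows us to add the estimates over any number of factors.

\begin{Lemma}\label{lem:interpolation}
Suppose that $v$ is sufficiently large. There are holomorphic functions $g$ and $g_0$ on $|z|<cv$, real on the real axis, with $g_0$ determined by $d$ and $k$, such that
\[
e_j(p)=\ee^{g(j-k)},\qquad\binom dj=\ee^{g_0(j-k)}
\]
for all integers $j$ with $|j-k|<cv$. With $\epsilon(z):=(|z|+\sqrt v)/v$, they satisfy
\begin{equation}\label{eq:interpolation}
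g_0''(z)=-\frac{1+O(\epsilon(z))}{v_0},\qquad
g''(z)-g_0''(z)=-\Big(\frac1v-\frac1{v_0}\Big)\big(1+O(\epsilon(z))\big).
\end{equation}
\end{Lemma}

\begin{proof}
Let $\chi(\theta):=\mathbb E\ee^{\ii\theta(W-k)}$. The entire function
\[
\Pi(z):=\frac1{2\pi}\int_{-\pi}^\pi\chi(\theta)\ee^{-\ii z\theta}\,\dd\theta
\]
is real on the real axis, and $\Pi(j-k)=\mathbb P(W=j)$ for all integers $j$.

\emph{Step 1: estimates for $\chi$.} For complex $|\theta|\le1/2$ we have $\chi=\ee^\Lambda$, where
\[
\Lambda(\theta)=\sum_i\ell(\xi_i,\theta),\qquad
\ell(\xi,\theta):=\log\big(1+\xi(\ee^{\ii\theta}-1)\big)-\ii\xi\theta .
\]
Here $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(0)=-v$. The function $\ell$ is smooth in $\xi\in[0,1]$ and vanishes at $\xi=0$ and $\xi=1$. Hence $\Lambda'''=O(v)$ for $|\theta|\le1/4$. We also expand $\partial_\theta^2\ell$ at $\xi=t$ and use $\sum_i(\xi_i-t)=0$. For an absolute $\theta_0\in(0,1/8]$ we obtain
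\begin{equation}\label{eq:near}
|\Lambda''+v|\le v/20,\qquad\Lambda''-\Lambda_0''=O(V),\qquad|\theta|\le2\theta_0 .
\end{equation}

For real $\theta$, put $\omega:=\ee^{\ii\theta}-1$ and $\Xi(u):=\prod_i\big(1+(t+u(\xi_i-t))\omega\big)$, $u\in\mathbb C$. Up to the common factor $\ee^{\ii k\theta}$, the values $\Xi(1)$ and $\Xi(0)$ are $\chi(\theta)$ and $\chi_0(\theta)$. From $|1+y|\le\exp(\Re y+|y|^2/2)$ and $\Re\omega=-|\omega|^2/2$ we get
\[
|\Xi(u)|\le\exp\big(-\tfrac12|\omega|^2(v_0-|u|^2V)\big).
\]
Moreover, $\Xi'(0)=0$. If $0<V\le v_0/4$, we apply the Schwarz lemma to $\Xi-\Xi(0)$ on the disc $|u|^2\le v_0/(2V)$. For $\theta_0\le|\theta|\le\pi$ this gives
\begin{equation}\label{eq:far}
|\chi(\theta)|\le\ee^{-c_1v},\qquad\text{and}\qquad
|\chi(\theta)-\chi_0(\theta)|\le\frac{4V}{v_0}\ee^{-c_1v_0}\quad\text{if }V\le\frac{v_0}4 .
\end{equation}

\emph{Step 2: the size of $\Pi$.} Apply Lemma~\ref{lem:saddle} with $(F,\tau,L,w)=(\Lambda,v,\theta_0,-\ii z)$ to the part $|\theta|\le\theta_0$ of the integral. The remaining part is $O(\ee^{-c_1v+\pi|z|})$. For small $c$ and $|z|\le3cv$, it is smaller than the first part by a factor exponential in $v$. Therefore
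\begin{equation}\label{eq:Pi}
\Pi(z)=\frac1{\sqrt{2\pi v}}\exp\Big(-\frac{z^2}{2v}+h(z)\Big),\qquad
h(z)=O\Big(\frac1{\sqrt v}+\frac{|z|^3}{v^2}\Big),\qquad|z|\le3cv,
\end{equation}
where $h$ is holomorphic and real on the real axis. The same holds for $\Pi_0$, with $v_0$ and $h_0$.

\emph{Step 3: comparison with $\Pi_0$.} We claim that
\begin{equation}\label{eq:hh}
h(z)-h_0(z)=\frac V{v_0}\,O\Big(\frac1{\sqrt v}+\frac{|z|^3}{v^2}\Big),\qquad|z|\le3cv .
\end{equation}
Fix a small $c_2\le1/4$. The claim is trivial if $V=0$, and it follows from \eqref{eq:Pi} if $V>c_2v_0$. In the remaining case, define for complex $|\zeta|\le2c_2v_0/V$
\[
\chi_\zeta:=\begin{cases}
\exp\big(\Lambda_0+\zeta(\Lambda-\Lambda_0)\big),&|\theta|\le\theta_0,\\
\chi_0+\zeta(\chi-\chi_0),&\theta_0<|\theta|\le\pi .
\end{cases}
\]
If $c_2$ is small enough, \eqref{eq:near} shows that the exponent satisfies the hypothesis of Lemma~\ref{lem:saddle} with $\tau=v_0$ and $A=v_0-\zeta V$. By \eqref{eq:far}, $\chi_\zeta=O(\ee^{-c_1v_0})$ for $|\theta|>\theta_0$. So Step~2 applies to $\chi_\zeta$. It yields \eqref{eq:Pi} with $v_0-\zeta V$ in place of $v$ in the Gaussian factor, and with a remainder $h_\zeta$ that is holomorphic in $\zeta$ and obeys the same bound. At $\zeta=0$ and $\zeta=1$ this remainder is $h_0$ and $h$, respectively. The Schwarz lemma in $\zeta$ now gives \eqref{eq:hh}.

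Finally, put $g(z):=\log\Pi(z)-(z+k)\log x+\sum_i\log(1+\lambda_ix)$, and define $g_0$ in the same way. Then $g''=-1/v+h''$ and $g_0''=-1/v_0+h_0''$. Apply Cauchy's estimate to $h_0$ on the disc of radius $|z|+\sqrt{v_0}$ about $z$, and to $h-h_0$ on the disc of radius $|z|+\sqrt v$. Since $V/(vv_0)=1/v-1/v_0$, we obtain \eqref{eq:interpolation}.
\end{proof}

We next show that such an interpolation determines the roots.

\begin{Proposition}\label{prop:roots}
Let $P\in\Pol$, and let $k$ and $L$ be positive integers. Suppose that $f$ is holomorphic on $|z|<2L$ and real on the real axis, and that
\[
e_j(P)=\ee^{f(j-k+1/2)}\qquad\text{for all integers $j$ with }|j-k+\tfrac12|<2L .
\]
Suppose also that $\tau:=-f''(0)>0$ and $|f''+\tau|\le\tau/10$. If $L$ and $N:=\tau L$ are sufficiently large, then
\[
\lambda_k=r_k\,\frac{\Eu(\tau_k)}{\Eu(\tau_{k-1})}\big(1+O(N^{-2})\big),\qquad
\frac{\Eu(\tau_k)}{\Eu(\tau_{k-1})}=1+O(N^{-1}).
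\]
If in addition $\tau\le3$, then $\log(\lambda_k/\lambda_{k+1})=\tau_k(1+O(N^{-1}))$.
\end{Proposition}

\begin{proof}
Put $\alpha:=-f'''(0)$. Cauchy's estimates give $\alpha=O(\tau^2/N)$, and $f''''=O(\tau^3/N^2)$ on $|z|\le3L/2$. For $z=j-k+1/2$ with $|z|\le L$, we have $\tau_j=-\int_{-1}^1(1-|u|)f''(z+u)\,\dd u$. Hence
\begin{equation}\label{eq:tauj}
\tau_j\ge0.9\tau,\qquad\tau_j=\tau+\alpha z+O(\tau^3z^2/N^2).
\end{equation}
In particular, $\tau_{k-1}$ and $\tau_k$ are $\tau+O(\tau^2/N)$. The boundedness of $\tau^2G$, $\tau^3G$ and $\tau^4G'$ gives
\[
\log\frac{\Eu(\tau_k)}{\Eu(\tau_{k-1})}=\alpha G(\tau)+O(N^{-2}),\qquad\alpha G(\tau)=O(N^{-1}).
\]
Apart from the statement on the gap, it remains to prove
\begin{equation}\label{eq:goal}
\log(\lambda_k/r_k)=\alpha G(\tau)+O(N^{-2}).
\end{equation}
A dilation adds a real affine function to $f$, so we may dilate freely.

\emph{Step 1: the case $\tau>3$.} Arrange that $r_k=1$. For $1\le l\le L$,
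\[
\log\frac{e_{k+l}}{e_k}=-\sum_{i=0}^{l-1}(l-i)\tau_{k+i},\qquad
\log\frac{e_{k-1-l}}{e_k}=-\sum_{i=0}^{l-1}(l-i)\tau_{k-1-i}.
\]
By \eqref{eq:tauj}, these two numbers are at most $-0.9\tau\Delta_l$, and they equal, respectively,
\[
-\tau\Delta_l\mp\frac\alpha3\Big(l+\frac12\Big)\Delta_l+O\Big(\frac{\tau^3l^4}{N^2}\Big).
\]
For $l>L$, log-concavity bounds them by $-0.45Nl$. We linearize each term of \eqref{eq:B} with $l\le L$ by \eqref{eq:exp}. For $l\ge1$, the factor $\ee^{-0.9\tau\Delta_l+l}$ absorbs all powers of $\tau$ and $l$ in the errors. For $|s|\le1$ we get
\begin{align*}
\frac{B(s)}{e_k}&=\sum_{l\ge0}(-1)^l(2l+1)\ee^{-\tau\Delta_l}\Big(s-\frac{\alpha\Delta_l}3\Big)+O(s^2+N^{-2})\\
&=\Eu(\tau)^3\big(s+\alpha G(\tau)\big)+O(s^2+N^{-2}),
\end{align*}
by \eqref{eq:Jacobi} and its derivative. Since $\Eu(\tau)\ge\Eu(3)$, the function $B$ changes sign within $O(N^{-2})$ of $-\alpha G(\tau)$. As $\tau_{k-1},\tau_k\ge2.7>\log9$, Lemma~\ref{lem:Pellet} identifies this zero as $-\log\lambda_k$. This proves \eqref{eq:goal}.

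\emph{Step 2: Poisson summation.} From now on $\tau\le3$, and we arrange that $f'(0)=0$. Apply Lemma~\ref{lem:saddle} to $F:=f-f(0)$, and denote the integral by $I(w)=\sqrt{2\pi/\tau}\,\ee^{\Psi(w)}$. For $|w|\le N/10$,
\begin{equation}\label{eq:Psi}
\Psi(w)=\frac{w^2}{2\tau}-\frac\alpha6\Big(\frac{w^3}{\tau^3}+\frac{3w}{\tau^2}\Big)+O\Big(\frac{1+|w|^4}{\tau N^2}\Big)
=\frac{w^2}{2\tau}+O\Big(\frac{1+|w|^3}{\tau N}\Big).
\end{equation}
By Cauchy's estimate,
\begin{equation}\label{eq:Psiprime}
\Psi'(w)=\tau^{-1}\big(w+O(N^{-1})\big),\qquad|w|\le20 .
\end{equation}
Let $M:=\lfloor\sqrt N\rfloor$. We claim that
\begin{equation}\label{eq:Poisson}
\ee^{-f(0)}Z(w)=\sum_{l=-M-1}^M(-1)^lI(w+2\pi\ii l)+O(\ee^{-N/\tau}),\qquad|w|\le6 .
\end{equation}

We have $F(\pm(L-\frac12))\le-0.4\tau L^2$. Beyond these two points, log-concavity shows that $\log e_j$ decreases by at least $0.9N$ at each step. Since $\tau L^2=N^2/\tau$ and $L=N/\tau$, the terms of \eqref{eq:Z} with $|j-k+\frac12|>L$ are absorbed by the error in \eqref{eq:Poisson}. By the residue theorem, the other terms contribute
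\[
\Big(\int_{\Gamma_+}-\int_{\Gamma_-}\Big)\frac{\ee^{F(z)+wz}}{1+\ee^{2\pi\ii z}}\,\dd z,
\]
where $\Gamma_\pm$ is the polygonal path through $-L$, $-L\pm\ii M/\tau$, $L\pm\ii M/\tau$ and $L$. On $\Gamma_\pm$ we have $|1+\ee^{\pm2\pi\ii z}|\ge1/2$, because $L$ is an integer. Expand $\pm(1+\ee^{2\pi\ii z})^{-1}$ as $\sum(-1)^l\ee^{2\pi\ii lz}$, over $0\le l\le M$ on $\Gamma_+$ and over $-M-1\le l\le-1$ on $\Gamma_-$. These terms give the sum in \eqref{eq:Poisson}. At $z=x+\ii y$, the remaining integrand is bounded by
\[
2\exp\big(-0.45\tau x^2+0.55\tau y^2+6|z|-2\pi M|y|\big).
\]
Its integral is $O(\ee^{-5M^2/\tau})$ on the horizontal sides and $O(\ee^{-N^2/(3\tau)})$ on the vertical sides. This proves \eqref{eq:Poisson}.

In what follows, $w=s+\ii\theta$ with $|s|\le5$ and $0\le\theta\le\pi$. Then $|I(w)|\ge\ee^{-C/\tau}$, so the error in \eqref{eq:Poisson} is $O(\ee^{-N/(2\tau)})|I(w)|$. For $0<|l|\le M+1$, \eqref{eq:Psi} gives
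\begin{equation}\label{eq:X}
X_l(w):=\frac{I(w+2\pi\ii l)}{I(w)}
=\exp\bigg(\frac{2\pi l}\tau(\ii s-\theta-\pi l)+O\Big(\frac{|l|^3}{\tau N}\Big)\bigg).
\end{equation}
Thus $|X_l(w)|\le\ee^{-9l^2/\tau}$ for $l\ne0,-1$. These bounds have sum less than $0.06$.

\emph{Step 3: counting roots.} Put $\phi(s):=\Im\Psi(s+\ii\pi)$. By \eqref{eq:Psi} and \eqref{eq:Psiprime},
\begin{equation}\label{eq:phi}
\phi(s)=\frac\pi\tau\big(s+O(N^{-1})\big),\qquad\phi'(s)=\frac\pi\tau\big(1+O(N^{-1})\big).
\end{equation}
For each $j\in\{-1,0,1\}$ there is therefore a unique $s_j\in(-5,5)$ with $\phi(s_j)=(j+\frac12)\pi$. We have $X_{-1}(s_j+\ii\pi)=\ee^{-2\ii\phi(s_j)}=-1$. Also $\partial_\theta\log X_{-1}=\frac{2\pi}\tau(1+O(N^{-1}))$ by \eqref{eq:Psiprime}. Hence
\[
-X_{-1}(s_j+\ii\theta)=\ee^{-y(1+\epsilon)},\qquad y:=2\pi(\pi-\theta)/\tau,\quad|\epsilon|\le0.1 .
\]
This number has positive real part if $y\le1$, and modulus less than $1/2$ otherwise. By Step~2, $\ee^{-f(0)}Z/I$ is within $0.1$ of $1-X_{-1}$. So $Z/I$ has positive real part on the segment from $s_j$ to $s_j+\ii\pi$.

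It follows that the increment of $\arg Z$ along this segment differs from $(j+\frac12)\pi$ by less than $\pi/2$. By the product in \eqref{eq:Z}, the increment equals $\pi\big(\#\{i:\lambda_i>\ee^{-s_j}\}-k+\frac12\big)$. Thus exactly $k+j$ roots exceed $\ee^{-s_j}$, and none equals it. Writing $u_j:=-\log\lambda_{k+j}$, we conclude that
\begin{equation}\label{eq:index}
s_{-1}<u_0<s_0<u_1<s_1 .
\end{equation}

\emph{Step 4: the gap.} Take $w=s+\ii\pi$ in \eqref{eq:Poisson} and pair the indices $l$ and $-1-l$. Since $B$ is real, we can write
\[
\ee^{-f(0)}B(s)=2\Im\big(I(s+\ii\pi)Y(s)\big),\qquad
Y(s)=1+\sum_{l=1}^M(-1)^lX_l(s+\ii\pi)+O(\ee^{-N/(2\tau)}).
\]
Here $|Y-1|<0.1$. As $B(u_j)=0$, \eqref{eq:index} gives
\begin{equation}\label{eq:quantization}
\phi(u_j)+\arg Y(u_j)=j\pi,\qquad j=0,1 .
\end{equation}
By \eqref{eq:X}, the argument of $X_l(s+\ii\pi)$ is $2\pi l(s-j\tau)/\tau+O(l^3/(\tau N))$ modulo $2\pi$. Summing over $l$, we get
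\begin{equation}\label{eq:argY}
|\arg Y(s)|\le8\ee^{-9/\tau}\,\frac{|s-j\tau|}\tau+O(N^{-1}).
\end{equation}
Since $8\ee^{-9/\tau}<1$, the relations \eqref{eq:phi}, \eqref{eq:quantization} and \eqref{eq:argY} imply $u_j=j\tau+O(N^{-1})$. Inserting this into \eqref{eq:argY} gives $\arg Y(u_j)=O(N^{-1})$. Hence $\phi(u_1)-\phi(u_0)=\pi+O(N^{-1})$, and the second part of \eqref{eq:phi} gives $u_1-u_0=\tau(1+O(N^{-1}))$. This is the statement on the gap, because $\tau_k=\tau(1+O(N^{-1}))$.

\emph{Step 5: the second-order term.} Now that $u_0=O(N^{-1})$, the first expansion in \eqref{eq:Psi} gives, for $0\le l\le M$,
\[
\Psi(u_0+\ii b_l)=-\frac{b_l^2}{2\tau}+\ii\phi_l+O\Big(\frac{b_l^4}{\tau N^2}\Big),\qquad
\phi_l:=\frac{b_l}\tau\bigg(u_0+\alpha\Big(\frac{b_l^2}{6\tau^2}-\frac1{2\tau}\Big)\bigg).
\]
The numbers $\phi_l$ are real and of size $O(b_l^3/(\tau N))$. For $l\ge1$, the weights in \eqref{eq:G} satisfy $|\rho_l|\le\ee^{-19l^2/\tau}$. This bound and the bound on $|X_l|$ absorb all powers of $l$ and $1/\tau$ when we apply \eqref{eq:exp}. We obtain
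\[
Y(u_0)=\sum_{l\ge0}\rho_l+\ii\sum_{l\ge1}\rho_l(\phi_l-\phi_0)+O(N^{-2}).
\]
The first sum lies in $[0.99,1]$ and the second is $O(N^{-1})$. Therefore
\[
\arg Y(u_0)=\frac{\sum_{l\ge0}\rho_l\phi_l}{\sum_{l\ge0}\rho_l}-\phi_0+O(N^{-2}).
\]
Since $\phi(u_0)=\phi_0+O(\tau^{-1}N^{-2})$, equation \eqref{eq:quantization} becomes $\sum_{l\ge0}\rho_l\phi_l=O(\tau^{-1}N^{-2})$. Multiply by $\tau$, divide by $\sum_{l\ge0}\rho_lb_l\ge3$, and use \eqref{eq:G}. The result is
\[
\log\lambda_k=-u_0=\alpha G(\tau)-\frac\alpha{24}+O(N^{-2}).
\]
Finally, $\log r_k=f(\frac12)-f(-\frac12)=-\alpha/24+O(N^{-2})$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We choose, in this order, a small constant $c'$, a large constant $v_*$, a constant $c_*>0$, and a large constant $N_*$. The constant $c_*$ comes from Lemma~\ref{lem:variance}, and is such that $\tau_j(p)<c_*$ implies $v_j(p)\ge v_*$.

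(1) If $\tau_{k-1}(P)$ and $\tau_k(P)$ are both at least $c_*N$, the claim follows from Lemma~\ref{lem:Pellet}, \eqref{eq:additive} and $\Eu(u)=1+O(\ee^{-u})$.

Otherwise $\tau_j(P)<c_*N$ for some $j\in\{k-1,k\}$. Then $1\le j<m$, and $\tau_j(p_\nu)\le\tau_j(P)/N<c_*$ for every $\nu$. Hence $v:=\min_\nu v_j(p_\nu)\ge v_*$. Apply Lemma~\ref{lem:interpolation} at the index $j$ to each $p_\nu$. This gives functions $g_\nu$ and a common function $g_0$. With $v_0=j(d-j)/d$, put
\[
f(z):=\Big(g_0+\sum_{\nu=1}^n(g_\nu-g_0)\Big)\Big(z+k-j-\frac12\Big),\qquad
\Theta:=\frac1{v_0}+\sum_{\nu=1}^n\Big(\frac1{v_j(p_\nu)}-\frac1{v_0}\Big),
\]
and $L:=\lfloor c'v\rfloor$. By the definition of $\boxtimes_d$, we have $e_i(P)=\ee^{f(i-k+1/2)}$ whenever $|i-k+\frac12|<2L$.

We take $c'$ and $v_*$ so that the relative errors in \eqref{eq:interpolation} are at most $1/100$ on $|z|<2L+1$. All summands of $\Theta$ are non-negative, so $|f''+\Theta|\le\Theta/100$ on $|z|<2L$. Thus $\tau:=-f''(0)$ satisfies $|f''+\tau|\le\tau/10$. Taking second differences of $f$ and $g_\nu$ gives $\tau_j(P)\le1.01\,\Theta$ and $\tau_j(p_\nu)\ge0.99/v_j(p_\nu)$. It follows that
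\[
N\le N_j\le2\Theta v,\qquad\text{and hence}\qquad\tau L\ge c'N/5 .
\]
So Proposition~\ref{prop:roots} applies, and together with \eqref{eq:additive} it proves (1).

(2) If $\tau_k(P)\ge2$, apply (1) at $k$ and $k+1$ to get $\log(\lambda_k/\lambda_{k+1})=\tau_k(P)+O(N^{-1})$, which suffices. If $\tau_k(P)<2$, then $\tau_k(P)<c_*N$, so the construction above works with $j=k$. It gives $\tau\le\tau_k(P)/0.9<3$, and the last statement of Proposition~\ref{prop:roots} applies.
\end{proof}

The indices near $1$ and $d$ need not satisfy the hypothesis of Theorem~\ref{thm:main}. The following bound covers all indices. For $k=1$, the linear growth in $n$ has a counterpart in Kargin's result \cite{Kargin} on the support of $\mu^{\boxtimes n}$.

\begin{Proposition}\label{prop:global}
Let $p_1,\dots,p_n\in\Pol$ have only positive roots, and let $P$ be their convolution. Put $K:=\sum_\nu\big(\lambda_1(p_\nu)/\lambda_d(p_\nu)-1\big)$. Then
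\[
\frac1{\ee(1+K)}\le\frac{\lambda_k(P)}{\prod_\nu R_k(p_\nu)}\le\ee(1+K),\qquad1\le k\le d .
\]
\end{Proposition}

\begin{proof}
Let $0<y<1$ and $w:=y/(1-y)$. The number $z$ in Proposition~\ref{prop:MSS} satisfies $w\le R_1/(z-\lambda_1)$. Therefore
\[
y\lambda_1\le\widetilde S_p(w)\le y\lambda_1+(1-y)R_1\le R_1\exp\big(y(\lambda_1/\lambda_d-1)\big).
\]
Proposition~\ref{prop:MSS} gives $\lambda_1(P)\le y^{-1}\ee^{yK}\prod_\nu R_1(p_\nu)$. Letting $y\to1/(1+K)$ proves the upper bound for $k=1$.

For general $k$ we use the normalized polar derivative
\[
Dp(x):=\frac{xp'(x)-d\,p(x)}{d\,\te_1(p)} .
\]
It is monic of degree $d-1$, and $\te_j(Dp)=\te_{j+1}(p)/\te_1(p)$. Hence $D(p\boxtimes_dq)=Dp\boxtimes_{d-1}Dq$ and $R_1(D^{k-1}p)=R_k(p)$. Rolle's theorem for $x^{-d}p(x)$ gives $\lambda_{j+1}(p)\le\lambda_j(Dp)\le\lambda_j(p)$. So $\lambda_k(P)\le\lambda_1(D^{k-1}P)$, and applying $D^{k-1}$ to the factors does not increase $K$. The upper bound now follows from the case $k=1$.

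The lower bound is the upper bound for $p_1^*,\dots,p_n^*$ at the index $d-k+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:powers}]
We first show that
\begin{equation}\label{eq:delta}
\delta_j(p)\ge\frac\eta{d-1},\qquad1\le j<d .
\end{equation}
The roots of a monic polynomial of degree $j+1$ have variance $j(\te_1^{\,2}-\te_2)$. Let $q$ be the monic multiple of the $(d-j-1)$-th derivative of $p$. Its roots lie in $[a,b]$, and $\te_i(q)=\te_i(p)$ for $i\le j+1$. So its roots have variance $j\sigma^2/(d-1)$. Since $|1/x-1/y|\ge|x-y|/b^2$ on $[a,b]$, the variance $\operatorname{Var}(q^*)$ of the roots of $q^*$ is at least $j\sigma^2/((d-1)b^4)$. Their mean is at most $1/a$. Thus
\[
\delta_j(p)\ge1-\ee^{-\delta_j(p)}=1-\frac{\te_2(q^*)}{\te_1(q^*)^2}
=\frac{\operatorname{Var}(q^*)}{j\,\te_1(q^*)^2}\ge\frac\eta{d-1}.
\]

(1) The upper bound follows from \eqref{eq:HP} and Proposition~\ref{prop:global}, since $1+K\le nb/a$. For the lower bound, apply the inequality $\lambda_1\ge\sum_i\lambda_i^2/\sum_i\lambda_i=dR_1-(d-1)R_2$ to $p^{\boxtimes_dn}$. By \eqref{eq:delta},
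\[
\frac{\lambda_1^{(n)}}{R_1(p)^n}\ge1+(d-1)\big(1-\ee^{-n\delta_1(p)}\big)
\ge1+\frac12\min\{d-1,\eta n\}\ge\frac12\min\{d,\eta n\}.
\]

(2) Let $1\le j<d$. Since $\beta_j\le d/(j(d-j))$, we have $\delta_j/\beta_j\ge\eta j(d-j)/d^2$, and the right side is at most $1$. Hence
\[
N_j=\frac{\beta_j+n\delta_j}{\beta_j+\delta_j}\ge\frac{\eta n\,j(d-j)}{2d^2}\ge\frac{\eta n\min\{j,d-j\}}{4d}.
\]
If $|j-k|\le1$, then $\min\{j,d-j\}\ge\frac13\min\{k,d-k+1\}$, so $N_j\ge N$. Theorem~\ref{thm:main} now applies.
\end{proof}

\begin{Remark}
The scale $d/n$ for the excluded indices in Theorem~\ref{thm:powers}\,(2) cannot be reduced. Indeed, part (1) gives
\[
\lambda_k^{(n)}\Big/\Big(\frac{d-k+1}kR_k(p)^n\Big)\le\frac{\ee b}a\cdot\frac{nk}{d-k+1}.
\]
If $b/a$ is bounded and $nk/d\to0$, this ratio tends to $0$. In the same way, it tends to infinity if $n(d-k+1)/d\to0$.
\end{Remark}

\begin{Example}[Laguerre polynomials]\label{ex:Laguerre}
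The normalized Laguerre polynomial considered in \cite{FU} has $R_k=(d-k+1)/d$. Its $n$-th power $P$ satisfies
\[
\tau_k(P)=\log\Big(1+\frac1k\Big)+(n+1)\log\Big(1+\frac1{d-k}\Big).
\]
Let $n,d\to\infty$ with $k/d\to t\in(0,1)$ and $n/(d-k)\to\tau\in[0,\infty)$. Then
\[
N_{k-1}\sim N_k\sim\frac{nt}{1+t},\qquad\tau_{k-1}(P)\sim\tau_k(P)\sim\frac n{d-k},\qquad
\tau_k(P)-\tau_{k-1}(P)\sim\frac n{(d-k)^2}.
\]
By \eqref{eq:main} and the mean value theorem for $\log\Eu$,
\[
\lambda_k^{(n)}=\frac{d-k+1}k\Big(\frac{d-k+1}d\Big)^n\Big(1+\frac{\tau^2G(\tau)+o(1)}n\Big),
\]
where $\tau^2G(\tau)$ is read as $\pi^2/6$ when $\tau=0$. This coefficient is positive, so the order $N^{-1}$ in the approximation $\lambda_k(P)\approx r_k(P)$ is attained. The same holds under the hypotheses of Theorem~\ref{thm:powers} with $\eta$ bounded below: take the Laguerre polynomials with $R_k=(2d-k+1)/d$, whose roots stay in a compact subset of $(0,\infty)$, and let $\tau$ be the limit of $n/(2d-k)$.
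\end{Example}

\section{Relation to the LLN for free multiplicative convolution}\label{sec:relation}

In \cite{FU,AFPU}, the measure $\Phi(\mu)$ is reached by letting first $n\to\infty$ and then $d\to\infty$. By \eqref{eq:HP}, the two limits can be taken together if $n\gg\log d$. Theorem~\ref{thm:main} needs no relation between $n$ and $d$, and it also gives each gap in the bulk. No assumption on supports or moments is required.

\begin{Proposition}\label{prop:joint}
Suppose that the empirical root distributions of $p_d\in\Pol$ converge weakly to a probability measure $\mu$ on $[0,\infty)$ that is not a point mass. Let $n=n(d)\to\infty$, and write $\lambda_k^{(n)}:=\lambda_k(p_d^{\boxtimes_dn})$. If $k/d\to t\in(0,1-\mu(\{0\}))$, then, as $d\to\infty$,
\begin{equation}\label{eq:joint}
\lambda_k^{(n)}=\frac{d-k+1}kR_k(p_d)^n\big(1+O_{\mu,t}(n^{-1})\big),\qquad
\frac dn\log\frac{\lambda_k^{(n)}}{\lambda_{k+1}^{(n)}}\longrightarrow\frac{\dd}{\dd t}\log S_\mu(-t)>0 .
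\end{equation}
Moreover, the empirical distribution of the numbers $(\lambda_i^{(n)})^{1/n}$, $1\le i\le d$, converges weakly to $\Phi(\mu)$.
\end{Proposition}

\begin{proof}
Let $j\in\{k-1,k,k+1\}$. By the portmanteau theorem, $p_d$ has more than $j$ positive roots for large $d$. The parameter $x$ in \eqref{eq:Bernoulli}, taken at the index $j$, converges to the solution $x$ of \eqref{eq:S}. Indeed, the increasing functions that define it converge pointwise to a strictly increasing function. Hence
\[
\frac{v_j(p_d)}d\longrightarrow\kappa:=\int\frac{\lambda x}{(1+\lambda x)^2}\,\mu(\dd\lambda)=\frac{\dd t}{\dd\log x}>0 .
\]
The difference $t(1-t)-\kappa$ is the variance of $\lambda x/(1+\lambda x)$ under $\mu$, so it is positive. Taking second differences in Lemma~\ref{lem:interpolation} and using \eqref{eq:S}, we get
\[
d\,\delta_j(p_d)\longrightarrow\gamma:=\frac1\kappa-\frac1{t(1-t)}=\frac{\dd}{\dd t}\log S_\mu(-t)>0 .
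\]
Also $d\beta_j\to1/(t(1-t))$. By \eqref{eq:additive}, $N_j/n\to\kappa\gamma>0$ and $(d/n)\tau_k(p_d^{\boxtimes_dn})\to\gamma$. Theorem~\ref{thm:main} now gives \eqref{eq:joint}.

By \eqref{eq:joint} and Proposition~\ref{prop:AFPU}, $(\lambda_k^{(n)})^{1/n}\to1/S_\mu(-t)$. If $\mu(\{0\})>0$, then \eqref{eq:S} shows that this limit tends to $0$ as $t\uparrow1-\mu(\{0\})$. Since the roots are ordered, $(\lambda_k^{(n)})^{1/n}\to0$ whenever $k/d\to t\ge1-\mu(\{0\})$ with $t<1$. Thus the quantile functions converge on $(0,1)$ to that of $\Phi(\mu)$, which proves the weak convergence.
\end{proof}

\begin{Remark}
The image of $\Phi(\mu)$ under the logarithm has density $1/\gamma$ at the point $-\log S_\mu(-t)$. Under the hypotheses of Proposition~\ref{prop:joint}, the numbers $\frac1n\log\lambda_i^{(n)}$ with $i-k$ bounded therefore form, asymptotically, an arithmetic progression with the step $\gamma/d$ that this density predicts. This holds however slowly $n$ grows with $d$.
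\end{Remark}

\end{document}
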